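\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Bernstein--von Mises for Adaptively Collected Data\\
beyond Gaussian Noise and the Lai--Wei Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Nair and Janson proved a Bernstein--von Mises theorem for adaptively collected data from a linear Gaussian model. They assume the Lai--Wei condition, that the smallest eigenvalue of the Gram matrix outgrows the logarithm of the largest. We remove the Gaussian assumption and, outside a null set of parameters, the growth condition. Take any regular response model driven by a linear predictor, log-concave or not, any sampling rule with bounded covariates, and any prior density. We show that for prior-almost every parameter the posterior is almost surely asymptotically normal in total variation as soon as the smallest eigenvalue diverges, however slowly. Unbounded covariates are allowed under a leverage condition, and without restriction when the noise is Gaussian. The null set cannot be removed. However, it contains no point near which the prior is continuous and positive, for convergence in probability, once the smallest eigenvalue exceeds a suitable constant multiple of the logarithm of the largest. In the Gaussian model we also find how the sharp condition for normality at every parameter depends on the tails of the prior; for a Gaussian prior it is $\log\lmax=o(\lmin^2)$. Finally, we show that differentiability in quadratic mean, the classical smoothness condition, is not enough under adaptive sampling.
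\end{abstract}

\section{Introduction}

A clinical trial that shifts patients toward a promising dose, a recommender that learns from clicks, and a controller that tunes itself while running all choose their next measurement in light of earlier ones. Uncertainty quantification (UQ) for such data is often Bayesian, because the sampling rule cancels from Bayes' formula. One would then like to know that in large samples the posterior forgets the prior and is close to the normal law behind Wald intervals. This is the content of a Bernstein--von Mises (BvM) theorem.

Du, Nair and Janson \cite[Theorem 1]{du} proved such a theorem when $y_j\sim\n(x_j^\top\beta,\sigma^2)$ and each $x_j$ is chosen from the past by an arbitrary rule. Writing $V_n=\sum_{j\le n}x_jx_j^\top$, they assume the condition of Lai and Wei \cite{laiwei},
\begin{equation}\label{eq:LW}
\lmin(V_n)\stackrel{p}{\to}\infty,\qquad \log\lmax(V_n)=o_p(\lmin(V_n)).
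\end{equation}
They point out two limitations. First, \eqref{eq:LW} fails when some direction is explored only logarithmically often, as happens under low-regret algorithms. They get around this for multi-armed and contextual bandits, where $V_n$ is diagonal or block diagonal. Second, apart from exponential family multi-armed bandits, the noise must be Gaussian. The extension to a general response model with linear predictor $x_j^\top\beta$ is left open in \cite[Appendix F]{du}.

\paragraph{Contributions} Theorem~\ref{thm:main} in Section~\ref{sec:general} addresses both limitations and contains \cite[Theorem 1]{du} as a special case. It covers logistic, probit and Poisson regression, as well as regression with Student or Cauchy noise. For almost every parameter it needs no rate of exploration and no bound on $\lmax(V_n)$. For every parameter, it replaces the $o_p$ in \eqref{eq:LW} by a small constant, and so reaches cases where the maximum likelihood estimator (MLE) is inconsistent. Section~\ref{sec:gauss} returns to the Gaussian model and proves a rate of convergence at every parameter, governed by the tails of the prior. Section~\ref{sec:limits} shows that the resulting eigenvalue condition is sharp, that the null set in Theorem~\ref{thm:main} is unavoidable, and that our smoothness assumption cannot be weakened to differentiability in quadratic mean.

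\paragraph{Notation and Terminology.} The dimension $p$ is fixed. We write $G_n=I_p+V_n$ and $\|h\|_A^2=h^\top Ah$. The order on symmetric matrices is $\preceq$, the Frobenius norm is $\|\cdot\|_F$, and $\|P-P'\|_\TV=\sup_B|P(B)-P'(B)|$. A convex body is a compact convex set with nonempty interior. A statement holds almost surely (a.s.) \emph{on} an event if it can fail only on a null subset of that event.

\section{Background}

The classical BvM theorem for i.i.d.\ data requires differentiability in quadratic mean and the existence of tests \cite[Theorem 10.1]{vdv}. Posterior normality for dependent data has been studied under high-level conditions on the observed information and the tails of the likelihood \cite{heyde,sweeting,weng}. For an arbitrary sampling rule, verifying conditions of this kind is the whole difficulty. Paninski \cite{paninski} and Kujala \cite{kujala} treat information-maximizing designs, with information growing linearly in every direction. Jaiswal et al.\ \cite{jaiswal} use finite-sample BvM bounds, under exponential moment conditions, to study Thompson sampling. Frequentist normality is a different question, usually approached through some form of stability of the design \cite{laiwei,shen}. To our knowledge \cite{du} is the strongest previous BvM theorem for arbitrary rules.

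More is known about \emph{consistency}. Sternby \cite{sternby} used the martingale argument of Doob \cite{doob} to show that in the Gaussian model $\lmin(V_n)\to\infty$ makes least squares consistent for almost every parameter. Hu \cite{hu96,hu98} obtained related results for Bayes estimates, including under log-concave noise, and Nassiri-Toussi and Ren \cite{ntr} showed that exceptional parameters do occur. Woodroofe \cite{woodroofe} gave prior-averaged normal approximations for sequentially designed Gaussian linear models. We take from this literature the idea of discarding a null set of parameters, and the Gaussian case of Theorem~\ref{thm:main}(a) is a short step from it. The main new work concerns likelihoods that are neither quadratic nor log-concave.

\section{BvM on Adaptive Data with a General Likelihood}\label{sec:general}

Let $\{f_\theta:\theta\in\R\}$ be positive densities with respect to a common measure. Write $\ell_\theta=\log f_\theta$, use dots for derivatives in $\theta$, and let $E_\theta$ be expectation under $f_\theta$. Data are collected by Algorithm~\ref{alg}, and $\p_\beta$ denotes the law of the infinite trajectory.

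\begin{algorithm}[h]
\caption{Adaptive sampling with a linear predictor}\label{alg}
\begin{algorithmic}
\State \textbf{Input} Covariate set $\mathcal X\subseteq\R^p$, rule $\Lambda$ mapping histories to laws on $\mathcal X$, parameter $\beta\in\R^p$
\For{$j=1,2,\ldots$}
\State Draw $x_j\sim\Lambda(\cdot\mid H_{j-1})$, where $H_{j-1}=((x_i,y_i))_{i<j}$
\State Draw $y_j\sim f_{x_j^\top\beta}$
\EndFor
\end{algorithmic}
\end{algorithm}

The likelihood and the observed information are
\[
L_n(\beta)=\prod_{j\le n}f_{x_j^\top\beta}(y_j),\qquad
J_n(\beta)=-\sum_{j\le n}\ddot\ell_{x_j^\top\beta}(y_j)\,x_jx_j^\top .
\]
For a prior density $\pi$, the posterior $\Pi_n$ has density proportional to $\pi L_n$. Our regularity assumption concerns a single observation and does not involve the rule.

\begin{assumption}\label{ass}
The map $\theta\mapsto\ell_\theta(y)$ is twice continuously differentiable. For each $R<\infty$ there are $c\in(0,1]$ and $C<\infty$ such that the following hold for $\theta\in T_R=\{x^\top\beta:x\in\mathcal X,\ \beta\in[-R,R]^p\}$.
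\begin{enumerate}[(i)]
\item $\I(\theta):=-E_\theta\ddot\ell_\theta\ge c$ and $E_\theta\ddot\ell_\theta^{\,2}\le C$.
\item $\omega(\delta):=\sup_{\theta\in T_R}(E_\theta w_\delta(\theta,\cdot)^2)^{1/2}\to0$ as $\delta\to0$, where
\[
w_\delta(\theta,y)=\sup\{|\ddot\ell_s(y)-\ddot\ell_t(y)|: s,t\in[\theta-1,\theta+1],\ |s-t|\le\delta\}.
\]
\item There is a jointly measurable test $\psi_\theta(y)\in[0,1]$ such that
$t\,(E_{\theta+t}\psi_\theta-E_\theta\psi_\theta)\ge c\min(t^2,|t|)$ for all $t\in\R$.
\end{enumerate}
\end{assumption}

Two classes of examples are easy to check. The first is additive noise, $f_\theta(y)=f(y-\theta)$ with $(\log f)''$ bounded and uniformly continuous, and $\mathcal X=\R^p$. Here $\I$ is the Fisher information of $f$, and $\psi_\theta(y)=1\{y>\theta\}$ works. This includes Gaussian, logistic, Student and Cauchy noise. The second is a nondegenerate exponential family whose natural parameter is a $C^2$ function of $\theta$ with positive derivative, and $\mathcal X$ bounded. Here $\ddot\ell_\theta(y)$ is affine in $y$ with continuous coefficients, and any strictly increasing $\psi$ works, since $\theta\mapsto E_\theta\psi$ has a continuous positive derivative.

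Define the leverages $u_j=x_j^\top G_j^{-1}x_j$, and put
\[
\Omega_0=\Big\{\lmin(V_n)\to\infty,\ \sum_ju_j^2<\infty\Big\},\qquad
\rho_n=\max\Big\{\frac1{\lmin(G_n)},\ \max_{j\le n}x_j^\top G_n^{-1}x_j\Big\}.
\]
In the \emph{Gaussian case} $f_\theta=\n(\theta,\sigma^2)$ leverage plays no role, and we instead define $\Omega_0=\{\lmin(V_n)\to\infty\}$ and $\rho_n=1/\lmin(G_n)$. The same simplification is automatic for bounded covariates: $\Omega_0=\{\lmin(V_n)\to\infty\}$ by Lemma~\ref{lem:lev}, and $\rho_n\asymp1/\lmin(G_n)$. That lemma also covers covariates with $\|x_j\|^2=O(\lmin(G_j)^{1-\epsilon})$.

The likelihood may have several local maxima, so we must say which one is the center. Let $G_n^{1/2}\tilde\beta_n$ be a coordinatewise posterior median of $G_n^{1/2}\beta$, and let $\hat\beta_n$ maximize $L_n$ over $\{\|\beta-\tilde\beta_n\|_{G_n}\le1\}$. Set
\[
d_n=\big\|\Pi_n-\n\big(\hat\beta_n,J_n(\hat\beta_n)^{-1}\big)\big\|_\TV,
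\]
with $d_n=1$ if $J_n(\hat\beta_n)$ is not positive definite.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $\Lambda$ be any sampling rule and $\pi$ any prior density.
\begin{enumerate}[(a)]
\item For Lebesgue-almost every $\beta_0$ with $\pi(\beta_0)>0$,
\[
d_n\to0\quad\text{and}\quad\hat\beta_n\to\beta_0\qquad\text{$\p_{\beta_0}$-a.s.\ on $\Omega_0$.}
\]
\item Let $\beta_0$ be any point near which $\pi$ is continuous and positive. There is $\eta>0$, not depending on $\Lambda$, such that $d_n\stackrel p\to0$ under $\p_{\beta_0}$ whenever
\[
\p_{\beta_0}(\Omega_0)=1\quad\text{and}\quad\p_{\beta_0}\big(\rho_n\log\lmax(G_n)\le\eta\big)\to1 .
\]
If in addition $\rho_n\log\lmax(G_n)\stackrel p\to0$, then $\pi$ need only be continuous and positive at $\beta_0$, and $\hat\beta_n\stackrel p\to\beta_0$.
\end{enumerate}
For all large $n$ in (a), and with probability tending to one in (b), $\hat\beta_n$ is a strict local maximizer of $L_n$. It is therefore the MLE when $\ell_\theta$ is concave in $\theta$. In (a), if $\ddot\ell$ is bounded below, then for each $R>\|\beta_0\|_\infty$ it is eventually the unique MLE over $[-R,R]^p$.
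\end{theorem}

The Gaussian case of the last sentence of (b) is \cite[Theorem 1]{du}. Indeed $\lmin(V_n)$ is nondecreasing, so it diverges a.s.\ if it diverges in probability. Part (a) drops the second half of \eqref{eq:LW} and the continuity of the prior, and it gives almost sure convergence.

The proof, in Appendix~\ref{app:main}, has a local and a global part. Locally, we never bound the score at $\beta_0$, which is where the logarithm in \eqref{eq:LW} comes from. We expand around the local maximizer, so only the curvature matters. Lemma~\ref{lem:lln} shows that observed and expected information agree to relative error $o(1)$ in every direction, whatever the condition number of $V_n$. It then remains to show that the posterior lives where this expansion is valid. For (a) we construct countably many forecasters of $x_j^\top\beta_0$, one of which is always accurate. We then show that all forecasters the data leave plausible eventually agree. This confines the posterior to a convex set on which the likelihood is strongly log-concave. For (b) we combine the testing method of Schwartz \cite{schwartz} with self-normalized martingales \cite{pena,abbasi}.

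Du et al.\ stress that posterior normality does not imply frequentist coverage. Part (a) limits how badly coverage can fail, in the averaged sense of Woodroofe \cite{woodroofe}.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{ass} holds, $\pi>0$ everywhere, and $\p_\beta(\Omega_0)=1$ for almost every $\beta$. Let $\mathrm{cov}_n(\beta)$ be the $\p_\beta$-probability that the Wald ellipsoid $\{b:\|b-\hat\beta_n\|^2_{J_n(\hat\beta_n)}\le\chi^2_{p,1-\alpha}\}$ contains $\beta$. Then $\int\mathrm{cov}_n\,g\to1-\alpha$ for every probability density $g$, and
$\liminf_n\mathrm{cov}_n(\beta)\le1-\alpha\le\limsup_n\mathrm{cov}_n(\beta)$ for almost every $\beta$.
\end{corollary}

Thus coverage can converge to a wrong level only on a null set, with no stability condition. The proof is in Appendix~\ref{app:aux}.

\section{BvM at Every Parameter on Linear Gaussian Data}\label{sec:gauss}

In the Gaussian case the null set can be traded for a condition on the tails of the prior. In this section and in Theorem~\ref{thm:sharp}, $\hat\beta_n$ is the least squares estimator and $d_n=\|\Pi_n-\n(\hat\beta_n,\sigma^2V_n^{-1})\|_\TV$.

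\begin{theorem}\label{thm:gauss}
Let the noise be Gaussian. Suppose $\pi$ is bounded and positive, $\log\pi$ is locally Lipschitz, and $\|\nabla\log\pi(\beta)\|\le K(1+\|\beta\|)^\gamma$ almost everywhere, for some $K,\gamma\ge0$. Then for every rule and every $\beta_0$, $\p_{\beta_0}$-a.s.\ on $\{\lmin(V_n)\to\infty\}$,
\[
d_n^2=O\left(\frac1{\lmin(V_n)}+\frac{(\log\lmax(V_n))^\gamma}{\lmin(V_n)^{1+\gamma}}\right).
\]
\end{theorem}

For Laplace and Student priors, $\gamma=0$ and $\lmin(V_n)\to\infty$ suffices at every parameter. For Gaussian priors, $\gamma=1$ and the second half of \eqref{eq:LW} relaxes to $\log\lmax(V_n)=o_p(\lmin(V_n)^2)$. For any $\gamma$, the theorem covers all rules with bounded covariates and $\lmin(V_n)\gtrsim\log n$, with no block structure on $V_n$. The proof, in Appendix~\ref{app:gauss}, uses only that the prior is nearly flat around $\hat\beta_n$. It does not need $\hat\beta_n$ to be close to $\beta_0$.

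\section{Limits of BvM on Adaptive Data}\label{sec:limits}

The next result uses a batched, tunable version of the feedback design in \cite[Example 1]{laiwei}; see \cite{lattimore} for a related lower bound. It is proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let the noise be standard Gaussian, $p=2$ and $\beta_0=0$. For each $s\in(0,1]$ and $a>0$ there is a rule with covariates in $\{1\}\times[-9,9]$ such that $\lmax(V_n)\asymp n$ and $\lmin(V_n)\asymp a^2(\log n)^s$ for large $n$, with constants depending only on $s$. Along $n=2^k$ the following hold a.s.
\begin{enumerate}[(a)]
\item If $s=1$, then $\hat\beta_{n,2}\to\mu/a$ for a universal $\mu>0$. For any compactly supported prior, $d_n\to1$ when $a$ is small enough.
\item If $s=\gamma/(1+\gamma)$ with $\gamma>0$, and $\pi(\beta)\propto\exp(-\|\beta\|^{1+\gamma})$, then $\liminf d_n>0$.
\end{enumerate}
\end{theorem}

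Part (a) with small $a$ shows that the null set in Theorem~\ref{thm:main}(a) can be nonempty, and that $\eta$ in Theorem~\ref{thm:main}(b) cannot be arbitrary. With large $a$, it gives a rule to which Theorem~\ref{thm:main}(b) applies although the MLE is inconsistent. In part (b) we have $(\log\lmax)^\gamma\asymp\lmin^{1+\gamma}$. So the sufficient condition $(\log\lmax)^\gamma=o(\lmin^{1+\gamma})$ from Theorem~\ref{thm:gauss} is sharp for every $\gamma>0$.

Du et al.\ also raise the possibility of assuming only differentiability in quadratic mean \cite[Appendix F]{du}. The classical conclusion then fails, even in one dimension, where the second half of \eqref{eq:LW} is automatic. The proof is in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:dqm}
Let $p=1$ and let the prior be uniform on $[-1,1]$. There are a positive, locally Lipschitz noise density with finite Fisher information $\I$, a rule with $x_j\in[0,1]$ and $V_n\to\infty$, and a constant $c_0>0$, such that
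\[
d_n^*:=\inf_m\big\|\Pi_n-\n(m,(\I V_n)^{-1})\big\|_\TV
\]
satisfies $\limsup_n\p_{\beta_0}(d_n^*\ge c_0)=1$ for every $\beta_0\in(-1,1)$.
\end{proposition}

\section{Discussion and Future Work}

For regular models with a linear predictor and bounded covariates, posterior normality at a typical parameter needs only that information accumulate in every direction. Logarithmic conditions such as \eqref{eq:LW} serve to exclude exceptional parameters, and their sharp form depends on the prior.

Several questions remain. We do not claim that $\sum_ju_j^2<\infty$ is the weakest leverage condition for unbounded covariates, nor that Assumption~\ref{ass} is minimal. Part (a) of Theorem~\ref{thm:main} concerns a fixed rule, and its null set may depend on the rule and the prior. It therefore complements the bandit theorems of \cite{du}, which hold at every parameter and in one case for triangular arrays. Vector-valued predictors and growing dimension are also not treated here.

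\appendix

\section{Main Theorems}

Throughout, $\F_n=\sigma(H_n,x_{n+1})$, so that covariates are predictable. Since $\Lambda$ does not involve the parameter, $\Pi_n$ is also the posterior given $\F_n$. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\beta_0\in[-R,R]^p$ and $\theta_j=x_j^\top\beta_0$. Take $c,C,\omega$ from Assumption~\ref{ass}, and fix a rational $\delta_0\in(0,1]$ with $\omega(\delta_0)\le c/2$. Define
\[
|h|_n=\max\Big\{\|h\|,\ \max_{j\le n}|x_j^\top h|\Big\},\qquad D_n(\delta)=\{\beta:|\beta-\beta_0|_n\le\delta\}.
\]
In the Gaussian case take $|h|_n=\|h\|$ instead. In both cases $|h|_n^2\le\rho_n\|h\|_{G_n}^2$, and $\rho_n\to0$ on $\Omega_0$ by Lemma~\ref{lem:lev}.

Apply Lemma~\ref{lem:lln} to the conditionally centered versions of $\ddot\ell_{\theta_j}(y_j)$ and $w_\delta(\theta_j,y_j)$. It shows that $\p_{\beta_0}$-a.s.\ on $\Omega_0$, for every rational $\delta\in(0,\delta_0]$,
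\begin{equation}\label{eq:reg}
\begin{gathered}
(c-o(1))G_n\preceq J_n(\beta_0)\preceq(\sqrt C+o(1))G_n,\\
\sum_{j\le n}w_\delta(\theta_j,y_j)x_jx_j^\top\preceq(\omega(\delta)+o(1))G_n.
\end{gathered}
\end{equation}
Call a trajectory in $\Omega_0$ \emph{regular} if it satisfies \eqref{eq:reg}. On a regular trajectory, for all large $n$,
\begin{equation}\label{eq:curv}
\tfrac c4G_n\preceq J_n(\beta)\preceq(\sqrt C+1)G_n\qquad\text{for all }\beta\in D_n(\delta_0).
\end{equation}
In the Gaussian case $J_n\equiv V_n/\sigma^2$ and $w_\delta\equiv0$, so both displays are immediate. By Lemma~\ref{lem:local}, our task is to show that the posterior concentrates on the sets $D_n(\delta)$.

\subsubsection*{Part (a)}

In Steps 1--4 the prior is uniform on $\Theta=[-R,R]^p$, where $R$ is a positive integer. Let $\Q$ be the joint law of a parameter $\beta_0$ drawn from this prior and of the trajectory. Fix a rational $\delta\in(0,\delta_0/6]$. Steps 1--3 are skipped in the Gaussian case.

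A \emph{forecaster} is a sequence $a_j=x_j^\top m_{j-1}$, where $m_{j-1}\in\Theta$ is $\F_{j-1}$-measurable. It is \emph{accurate} if $|a_j-\theta_j|\le\delta$ for all $j\ge1$.

\paragraph{Step 1: there is a countable family of forecasters, one of which is accurate $\Q$-a.s.\ on $\Omega_0$.}
For an integer $r\ge1$ put
\begin{equation}\label{eq:r}
G_n^r=r^2I_p+V_n,\qquad u_j^r=x_j^\top(G_j^r)^{-1}x_j,\qquad U_n^r=\sum_{j\le n}(u_j^r)^2 .
\end{equation}
Divide $\Theta$ into closed cubes of side $1/r$. We attach a forecaster to each cube. Let $A_0$ be the cube and $z$ its center. Given $A_n$, call $n$ \emph{good} if
\[
r^2I_p+J_n(\beta)\succeq\tfrac c4G_n^r\qquad\text{for all }\beta\in A_n .
\]
Time $0$ is good. If $n$ is good, let $m_n$ be the unique maximizer of $L_n(\beta)e^{-r^2\|\beta-z\|^2/2}$ on $A_n$. Otherwise let $m_n=m_{n-1}$. Set
\[
A_{n+1}=\{\beta\in A_n:|x_{n+1}^\top(\beta-m_n)|\le\delta\}.
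\]
By induction $A_{n+1}$ is an $\F_n$-measurable convex body containing $m_n$. The forecaster $x_j^\top m_{j-1}$ is accurate if $\beta_0\in A_n$ for all $n$. Fix $\epsilon\in(0,1/4)$. We bound two ways in which this can fail for the cube containing $\beta_0$.

Let $\mathcal E_1$ be the event that $\beta_0\in A_n\setminus A_{n+1}$ for some good $n$ with $U_{n+1}^r\le\epsilon$. For such $n$ we have $u_{n+1}^r\le1/2$, so the Sherman--Morrison formula gives
\[
x_{n+1}^\top(G_n^r)^{-1}x_{n+1}=\frac{u^r_{n+1}}{1-u^r_{n+1}}\le2u^r_{n+1}.
\]
Hence $\|\beta-m_n\|^2_{G_n^r}\ge\delta^2/(2u_{n+1}^r)$ on $A_n\setminus A_{n+1}$. The factor $e^{-r^2\|\beta-z\|^2/2}$ lies in $[e^{-p/8},1]$ on the cube. Lemma~\ref{lem:mode} and Markov's inequality therefore give
\[
\Pi_n(A_n\setminus A_{n+1})\le K_1(u_{n+1}^r)^2\,\Pi_n(A_n),
\]
where $K_1$ depends only on $p,c,\delta$. The masses $\Pi_n(A_n)$ sum to at most one over the cubes. Conditioning on $\F_n$ and summing over cubes and over $n$, we obtain
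\[
\Q(\mathcal E_1)\le K_1\,\E_\Q\sum_{n\ge0}(u_{n+1}^r)^2\,1\{U_{n+1}^r\le\epsilon\}\le K_1\epsilon .
\]

Let $\mathcal E_2$ be the event that $\beta_0\in A_n$ for some $n$ that is not good and has $U_n^r\le\epsilon$. If $\beta_0,\beta\in A_n$, then $|x_j^\top\beta-\theta_j|\le2\delta\le\delta_0$ for $j\le n$. Thus
\[
J_n(\beta)\succeq\sum_{j\le n}\zeta_jx_jx_j^\top,\qquad \zeta_j=-\ddot\ell_{\theta_j}(y_j)-w_{\delta_0}(\theta_j,y_j).
\]
Under $\p_{\beta_0}$ and given $\F_{j-1}$, the variable $\zeta_j$ has mean at least $c/2$ and second moment at most $2C+1$. Let $\xi_j$ be its conditionally centered version and $M_n=\sum_{j\le n}\xi_jx_jx_j^\top$. Then $r^2I_p+J_n(\beta)\succeq\frac c2G_n^r+M_n$ on $A_n$. If $n$ is not good, this forces $\|(G_n^r)^{-1/2}M_n(G_n^r)^{-1/2}\|_F\ge c/4$. Lemma~\ref{lem:lln} gives $\Q(\mathcal E_2)\le16(2C+1)\epsilon/c^2$.

On $\{U_\infty^r\le\epsilon\}\setminus(\mathcal E_1\cup\mathcal E_2)$, induction shows that $\beta_0\in A_n$ for all $n$. On $\Omega_0$, dominated convergence gives $U_\infty^r\to0$ as $r\to\infty$. Our two bounds do not depend on $r$. Letting $r\to\infty$ and then $\epsilon\to0$ proves the claim for the family indexed by all $r$ and all cubes.

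\paragraph{Step 2: plausible forecasters agree.}
List the family as $a^1,a^2,\ldots$. Let $B_k$ be the event that $a^k$ is accurate, and let $q_k=\Q(B_k\mid\F_\infty)$. We claim that, $\Q$-a.s.,
\begin{equation}\label{eq:agree}
q_kq_l>0\quad\Longrightarrow\quad|a_j^k-a_j^l|\le4\delta\ \text{ for all large }j.
\end{equation}
Let $N\in\F_\infty$ be the event that the predictable set $\mathcal J=\{j:a_j^l-a_j^k>4\delta\}$ is infinite. Put $t_j=(a_j^k+a_j^l)/2$, which lies in $T_R$ because $\Theta$ is convex. For $j\in\mathcal J$ we have $\theta_j\le t_j-\delta$ on $B_k$, and $\theta_j\ge t_j+\delta$ on $B_l$.

Consider the running averages of $\psi_{t_j}(y_j)-E_{t_j}\psi_{t_j}$ over $j\in\mathcal J$. By Assumption~\ref{ass}(iii) and the strong law for bounded martingale differences, their upper limit is a.s.\ at most $-c\delta$ on $N\cap B_k$ and at least $c\delta$ on $N\cap B_l$. The event $T$ that this upper limit is negative belongs to $\F_\infty$. Hence $q_k=0$ on $N\setminus T$ and $q_l=0$ on $N\cap T$. Exchanging $k$ and $l$ completes the proof of \eqref{eq:agree}.

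\paragraph{Step 3: the posterior concentrates on a convex set.}
Let
\[
K_{m,n}=\{\beta\in\Theta:|x_j^\top(\beta-\beta_0)|\le6\delta\text{ for }m<j\le n\}.
\]
We claim that
\begin{equation}\label{eq:convex}
\lim_{m\to\infty}\liminf_{n\to\infty}\Pi_n(K_{m,n})=1\qquad\text{$\Q$-a.s.\ on }\Omega_0.
\end{equation}
Put $B_{l,n}=\{\beta\in\Theta:|x_j^\top\beta-a_j^l|\le\delta\text{ for }j\le n\}$. By martingale convergence, a.s.\ for all finite index sets $S$ simultaneously,
\[
\Pi_n\Big(\bigcup_{l\in S}B_{l,n}\Big)\ge\Q\Big(\bigcup_{l\in S}B_l\Bigm|\F_n\Big)\longrightarrow\Q\Big(\bigcup_{l\in S}B_l\Bigm|\F_\infty\Big).
\]
On $\Omega_0$, Step 1 lets us choose $S$, depending on the trajectory, so that this limit is as close to one as we wish. Indices with $q_l=0$ can be dropped from $S$. Moreover $\Q(B_k\cap\{q_k=0\})=0$ for every $k$, so a.s.\ on $\Omega_0$ some $a^k$ is accurate and has $q_k>0$. By \eqref{eq:agree} there is an $m$ such that $|a_j^l-a_j^k|\le4\delta$ for all $l\in S$ and $j>m$. Then $B_{l,n}\subseteq K_{m,n}$ for all $l\in S$ and all $n$, which proves \eqref{eq:convex}.

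\paragraph{Step 4: the uniform prior.}
In the Gaussian case set $K_{m,n}=\Theta$, so that \eqref{eq:convex} is trivial. For fixed $m$, the first $m$ terms of $J_n(\beta)$ are bounded on $\Theta$. Since $6\delta\le\delta_0$, \eqref{eq:reg} gives $J_n\succeq\frac c4G_n$ on the convex body $K_{m,n}$ for large $n$. By Lemma~\ref{lem:mode}, the covariance of $\Pi_n(\cdot\mid K_{m,n})$ tends to zero. As $\Theta$ is bounded, \eqref{eq:convex} shows that the covariance of $\Pi_n$ tends to zero a.s.\ on $\Omega_0$.

By martingale convergence, $\operatorname{Cov}(\beta_0\mid\F_\infty)=0$ on $\Omega_0$. Therefore
\begin{equation}\label{eq:doob}
\beta_0=g_R:=\E_\Q[\beta_0\mid\F_\infty]\qquad\text{$\Q$-a.s.\ on }\Omega_0,
\end{equation}
and there $\Pi_n$ converges weakly to the point mass at $\beta_0$. So for fixed $m$, the constraints $\|\beta-\beta_0\|\le6\delta$ and $\max_{j\le m}|x_j^\top(\beta-\beta_0)|\le6\delta$ hold with posterior probability tending to one. Together with \eqref{eq:convex}, this gives $\Pi_n(D_n(6\delta))\to1$. The conclusion holds a.s.\ for all small rational $\delta$ at once. Lemma~\ref{lem:local}(B) and Fubini's theorem now give (a) for the uniform prior on $\Theta$.

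Write $b_n$ for the resulting center. It is eventually a stationary point of $L_n$, and $|b_n-\beta_0|_n\to0$. By \eqref{eq:curv}, any two sequences with these properties eventually coincide. In particular, different values of $R$ eventually give the same $b_n$.

\paragraph{Step 5: an arbitrary prior.}
This is a merging argument in the spirit of \cite{doob,bd}. Keep $\Pi_n$ for the posterior under the uniform prior on $\Theta$, and write $\Pi_n^\pi$ for the posterior under $\pi$. By \eqref{eq:doob} and Fubini's theorem, for almost every $\beta_0\in\R^p$ we have $\lim_{R\to\infty}g_R=\beta_0$ $\p_{\beta_0}$-a.s.\ on $\Omega_0$. So under any prior with a density, $\beta_0$ agrees on $\Omega_0$ with an $\F_\infty$-measurable variable.

We apply martingale convergence under each of the two priors. For almost every $\beta_0\in\Theta$ with $\pi(\beta_0)>0$, it gives, $\p_{\beta_0}$-a.s.\ on $\Omega_0$,
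\[
\Pi_n^\pi(\Theta)\to1,\qquad\int|\pi-q|\,d\Pi_n\to|\pi(\beta_0)-q|\quad\text{for all rational }q .
\]
The second limit implies $\int|\pi-\pi(\beta_0)|\,d\Pi_n\to0$. Since $\Pi_n^\pi(\cdot\mid\Theta)$ has density $\pi/\int\pi\,d\Pi_n$ with respect to $\Pi_n$, it follows that $\|\Pi_n^\pi-\Pi_n\|_\TV\to0$. By the last assertion of Lemma~\ref{lem:local}, the center computed from $\Pi_n^\pi$ is eventually $b_n$. Taking the union over $R$ proves (a).

\paragraph{Step 6: the MLE over a cube.}
Suppose $\ddot\ell\ge-K_2$ and $R>\|\beta_0\|_\infty$. Use the uniform prior on $[-R',R']^p$ for an integer $R'\ge R+1$. Let $b\in[-R,R]^p$ satisfy $L_n(b)\ge L_n(b_n)$. For $\|h\|_{G_n}\le1$ we have $L_n(b+h)L_n(b-h)\ge e^{-K_2}L_n(b)^2$. By the arithmetic--geometric mean inequality, for large $n$,
\[
\int_{\|h\|_{G_n}\le1}L_n(b+h)\,dh\ge e^{-K_2/2}\int_{\|h\|_{G_n}\le1}L_n(b_n+h)\,dh .
\]
By Step 4 and \eqref{eq:curv}, the unit $G_n$-ellipsoid around $b$ thus has posterior mass bounded away from zero. Step 4 then forces $\|b-b_n\|_{G_n}=O(1)$, uniformly over such $b$. Hence $b\in D_n(\delta_0)$ for large $n$, and so $b=b_n$.

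\subsubsection*{Part (b)}

Now $\beta_0$ is fixed. For $\beta\in\R^p$ define
\[
S_n(\beta)=\sum_{j\le n}x_j\big(\psi_{\theta_j}(y_j)-E_{x_j^\top\beta}\psi_{\theta_j}\big),\qquad
W_n(\beta)=\frac{\exp\big(\frac12\|S_n(\beta)\|^2_{G_n^{-1}}\big)}{\sqrt{\det G_n}}.
\]
In the Gaussian case use $\psi_\theta(y)=y/\sigma$ here. Under $\p_\beta$ the scalar factors in $S_n(\beta)$ are conditionally $1$-sub-Gaussian, so $\exp(v^\top S_n(\beta)-\frac12\|v\|_{V_n}^2)$ is a supermartingale for each $v$. Its average over $v\sim\n(0,I_p)$ is $W_n(\beta)$; this is the method of mixtures \cite{pena,abbasi}. By a change of measure and Tonelli's theorem,
\begin{equation}\label{eq:super}
W_n(\beta_0)\qquad\text{and}\qquad\int W_n(\beta)\frac{L_n(\beta)}{L_n(\beta_0)}\pi(\beta)\,d\beta
\end{equation}
are nonnegative $\p_{\beta_0}$-supermartingales started at one. They are therefore a.s.\ bounded. Fix a regular trajectory on which both are bounded.

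Let $\delta\in(0,1]$, and consider large $n$ satisfying
\begin{equation}\label{eq:eta}
\rho_n\log\lmax(G_n)\le\frac{c^2\delta^2}{64p}.
\end{equation}
Then $\log\det G_n\le c^2\delta^2/(64\rho_n)$. Boundedness of $W_n(\beta_0)$ gives $\|S_n(\beta_0)\|_{G_n^{-1}}\le c\delta/(4\sqrt{\rho_n})$. For $h=\beta-\beta_0$, Assumption~\ref{ass}(iii) gives
\[
h^\top\big(S_n(\beta_0)-S_n(\beta)\big)\ge\frac{c\,\|h\|_{V_n}^2}{\max(1,|h|_n)}.
\]
This also holds in the Gaussian case, where the left side is $\|h\|^2_{V_n}/\sigma$ and $c\le\min(1,\sigma^{-2})\le1/\sigma$. Since $V_n\succeq G_n/2$ for large $n$ and $\|h\|_{G_n}\ge|h|_n/\sqrt{\rho_n}$, the Cauchy--Schwarz inequality yields
\[
\|S_n(\beta_0)-S_n(\beta)\|_{G_n^{-1}}\ge\frac{c\min(1,|h|_n)}{2\sqrt{\rho_n}} .
\]
Thus $\|S_n(\beta)\|_{G_n^{-1}}\ge c\delta/(4\sqrt{\rho_n})$ for every $\beta\notin D_n(\delta)$. Boundedness of the second process in \eqref{eq:super} now gives
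\[
\int_{D_n(\delta)^c}\frac{L_n(\beta)}{L_n(\beta_0)}\pi(\beta)\,d\beta\le O(1)\sqrt{\det G_n}\,\exp\Big(-\frac{c^2\delta^2}{32\rho_n}\Big).
\]
For large $n$ and $\|h\|_{G_n}\le1$, we have $\pi(\beta_0+h)\ge\pi(\beta_0)/2$, and \eqref{eq:curv} gives $L_n(\beta_0+h)L_n(\beta_0-h)\ge e^{-\sqrt C-1}L_n(\beta_0)^2$. So the same integral over all of $\R^p$ is at least a positive constant times $(\det G_n)^{-1/2}$. Dividing,
\[
\Pi_n(D_n(\delta)^c)\le O(1)\exp\Big(-\frac{c^2\delta^2}{64\rho_n}\Big)\longrightarrow0
\]
along the indices that satisfy \eqref{eq:eta}.

Choose $\delta_1\le\delta_0/2$ such that $\pi$ is continuous and positive on the closed ball of radius $2\delta_1$ about $\beta_0$, and set $\eta=c^2\delta_1^2/(64p)$. Every subsequence has a further subsequence along which, a.s., \eqref{eq:eta} eventually holds with $\delta=\delta_1$. Along it, Lemma~\ref{lem:local}(A) gives $d_n\to0$ a.s. Hence $d_n\stackrel p\to0$. If $\rho_n\log\lmax(G_n)\stackrel p\to0$, choose the further subsequence so that this convergence is almost sure, and use Lemma~\ref{lem:local}(B) instead. The statements about $\hat\beta_n$ follow from the same lemma. \qed

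\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Here $\hat\beta_n-\beta_0=\sigma V_n^{-1}S_n(\beta_0)$. Boundedness of $W_n(\beta_0)$ gives the Lai--Wei estimate
\[
\|\hat\beta_n-\beta_0\|^2=O\big(\log\lmax(V_n)/\lmin(V_n)\big)\qquad\text{a.s.\ on }\{\lmin(V_n)\to\infty\}.
\]
It therefore suffices to show that $d_n=O(\tau_n)$, where $\tau_n=(1+\|\hat\beta_n\|)^\gamma\lmin(V_n)^{-1/2}$. We may assume $\tau_n\le1$.

There is a constant $K'$ such that, for all $b,h\in\R^p$,
\[
-K(1+\|b\|)^\gamma(1+\|h\|)^\gamma\|h\|\le\log\frac{\pi(b+h)}{\pi(b)}\le K'(1+\|b\|)^\gamma\|h\| .
\]
The gradient bound gives the left inequality, and also the right one when $\|h\|\le1+\|b\|$. For larger $h$, the middle term is at most $\log(\sup\pi/\pi(0))+K(1+\|b\|)^{1+\gamma}$, which gives the right inequality again.

Hold the data fixed. Let $h=\sigma V_n^{-1/2}Z$ with $Z\sim\n(0,I_p)$, and let $Y=\pi(\hat\beta_n+h)/\pi(\hat\beta_n)$. The posterior is the law of $\hat\beta_n+h$ reweighted by $Y/\E Y$. Hence $d_n=\frac12\E|Y/\E Y-1|\le\E|Y-1|$, and
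\[
\E|Y-1|\le\E\big(e^{K'\sigma\tau_n\|Z\|}-1\big)+K\sigma\tau_n\,\E\big[(1+\sigma\|Z\|)^\gamma\|Z\|\big]=O(\tau_n).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use covariates $x_j=(1,t_j)$ with $t_1=0$. For $k\ge0$, let $\bar t_k,\bar y_k$ be the means of the first $2^k$ observations, and let $Z_k=2^{k/2}\bar y_k$. Take the next $2^k$ observations at $t=\bar t_k+\Delta_k$, where
\[
\Delta_k=-\sgn(Z_k)\,\alpha_k2^{(1-k)/2},\qquad \alpha_k=\min\{a(k+1)^{(s-1)/2},\,2^{k/4}\}.
\]
Then $\bar t_{k+1}=\bar t_k+\Delta_k/2$ and $\sum_k|\Delta_k|<9$. So $|t_j|\le9$ and $\bar t_k$ converges.

Let $Z_k'$ be $2^{k/2}$ times the mean response in the new batch. Put $A_k=\sum_{j\le2^k}(t_j-\bar t_k)^2$ and $B_k=\sum_{j\le2^k}(t_j-\bar t_k)y_j$. Pooling two groups of equal size gives
\[
A_{k+1}=A_k+\alpha_k^2,\qquad B_{k+1}=B_k+\alpha_k\,\frac{|Z_k|-\sgn(Z_k)Z_k'}{\sqrt2}.
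\]
Thus $A_k\sim a^2k^s/s$. At $n=2^k$ we have $\det V_n=nA_k$ and $n\le\lmax(V_n)\le82n$. This proves the eigenvalue claims at these times, and monotonicity extends them to all large $n$.

Under $\beta_0=0$ the responses are i.i.d.\ standard normal. Since $Z_{k+1}=(Z_k+Z_k')/\sqrt2$, the sequence $(Z_k,Z_k')$ is stationary and ergodic. The weights $\alpha_k$ are eventually nonincreasing and have infinite sum. The ergodic theorem and summation by parts give $B_k\sim\mu\sum_{i<k}\alpha_i$ a.s., with $\mu=\E|Z_0|/\sqrt2$. Therefore, at $n=2^k$,
\begin{equation}\label{eq:slope}
\hat\beta_{n,2}=\frac{B_k}{A_k}\sim\frac{2s\mu}{(1+s)a}\,k^{(1-s)/2}\qquad\text{a.s.}
\end{equation}
For $s=1$ the limit is $\mu/a$. If $a$ is small, the normal law then concentrates outside the support of the prior. This proves (a).

For (b), use the coordinates $z_1=\sqrt n(\beta_1+\bar t_k\beta_2-\bar y_k)$ and $z_2=\sqrt{A_k}(\beta_2-\hat\beta_{n,2})$, in which $\n(\hat\beta_n,V_n^{-1})$ is standard normal. Almost surely $\bar y_k=O(k2^{-k/2})$. So, uniformly for $\|z\|\le1$, we have $\beta=\beta_2(-\bar t_k,1)+O(k2^{-k/2})$. When $s=\gamma/(1+\gamma)$, \eqref{eq:slope} shows that $\hat\beta_{n,2}^{\,\gamma}/\sqrt{A_k}$ has a finite positive limit and that $\hat\beta_{n,2}^{\,\gamma-1}/A_k\to0$. Taylor's theorem gives
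\[
\|\beta\|^{1+\gamma}=\|\hat\beta_n\|^{1+\gamma}+\kappa z_2+o(1)\qquad\text{uniformly for }\|z\|\le1,
\]
with a random $\kappa\in(0,\infty)$. Conditioned on $\{\|z\|\le1\}$, the posterior therefore converges in total variation to the law with density proportional to $e^{-\kappa z_2-\|z\|^2/2}$. If $d_n\to0$ along a subsequence, this limit would be the conditioned standard normal law, which contradicts $\kappa>0$. \qed

\section{Technical Lemmas}\label{app:lemmas}

The first lemma is a matrix analogue of Kolmogorov's criterion for the strong law. It uses the notation \eqref{eq:r}.

\begin{lemma}\label{lem:lln}
Let $\xi_j$ be $\F_j$-measurable, with $\E[\xi_j\mid\F_{j-1}]=0$ and $\E[\xi_j^2\mid\F_{j-1}]\le v$. Let $M_n=\sum_{j\le n}\xi_jx_jx_j^\top$. For all $r\ge1$ and $\epsilon,t>0$,
\[
\p\big(\exists n:\ U_n^r\le\epsilon,\ \|(G_n^r)^{-1/2}M_n(G_n^r)^{-1/2}\|_F\ge t\big)\le v\epsilon/t^2 .
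\]
Moreover, $G_n^{-1/2}M_nG_n^{-1/2}\to0$ a.s.\ on $\{\lmin(V_n)\to\infty,\ \sum_ju_j^2<\infty\}$.
\end{lemma}

\begin{proof}
Let $Z_n^r=\tr[((G_n^r)^{-1}M_n)^2]$, the square of the norm in the statement. It is integrable, being at most $(\sum_{j\le n}|\xi_j|)^2$. For symmetric $M$, the quantity $\tr(AMBM)$ is nondecreasing in each of $A,B\succeq0$. Since $G_n^r$ is predictable and nondecreasing,
\[
\E[Z_n^r\mid\F_{n-1}]\le\tr\big[((G_n^r)^{-1}M_{n-1})^2\big]+v(u_n^r)^2\le Z_{n-1}^r+v(u_n^r)^2 .
\]
So $Z_n^r-vU_n^r$ is a supermartingale. Let $\tau$ be the first $n\ge0$ with $Z_n^r\ge t^2$ or $U_{n+1}^r>\epsilon$. This is a stopping time, and $\E Z^r_{\tau\wedge n}\le v\epsilon$. On the event in the statement, $\tau<\infty$ and $Z_\tau^r\ge t^2$. Fatou's lemma gives the first claim.

Let $\Omega'$ be the event in the second claim. On $\Omega'$ we eventually have $G_n^r\preceq2G_n$, and hence $Z_n^1\le4Z_n^r$. Therefore
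\[
\p\big(\Omega',\ \limsup_nZ_n^1>4t^2\big)\le\p(\Omega',\ U_\infty^r>\epsilon)+v\epsilon/t^2 .
\]
Since $u_j^r\le u_j$ and $u_j^r\to0$ as $r\to\infty$, we have $U^r_\infty\to0$ on $\Omega'$. Let $r\to\infty$, then $\epsilon\to0$, and finally $t\to0$.
\end{proof}

The next bound is a standard property of strongly log-concave laws.

\begin{lemma}\label{lem:mode}
Let $A$ be a convex body and $\Phi$ a $C^2$ function with $\nabla^2\Phi\succeq G\succ0$ on $A$. Let $m$ minimize $\Phi$ on $A$, and let $\nu$ be the law with density proportional to $e^{-\Phi}1_A$. Then $\int\|\beta-m\|_G^4\,d\nu\le p(p+2)$.
\end{lemma}

\begin{proof}
By an affine change of variables, take $G=I_p$ and $m=0$. Let $e$ be a unit vector pointing into $A$. While $te\in A$, the function $t\mapsto\Phi(te)-t^2/2$ is convex with nonnegative derivative at zero, so it is nondecreasing. Given the direction of $\beta$, the law of $\|\beta\|$ is thus the $\chi_p$ law reweighted by a nonincreasing function. Its fourth moment is at most that of $\chi_p$, namely $p(p+2)$.
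\end{proof}

\begin{lemma}\label{lem:local}
In the setting of Appendix~\ref{app:main}, fix a regular trajectory and a subsequence along which all limits are taken. Suppose one of the following holds.
\begin{enumerate}[(A)]
\item For some $\delta_1\in(0,\delta_0/2]$, $\pi$ is continuous and positive on $\{\|\beta-\beta_0\|\le2\delta_1\}$, and $\Pi_n(D_n(\delta_1))\to1$.
\item $\pi$ is continuous and positive at $\beta_0$, and $\Pi_n(D_n(\delta))\to1$ for every $\delta>0$.
\end{enumerate}
Then eventually $L_n$ has a unique maximizer $b_n$ on $D_n(\delta_0)$, it is an interior point, and
\[
\|\Pi_n-\n(b_n,J_n(b_n)^{-1})\|_\TV\to0 .
\]
In case (B), $|b_n-\beta_0|_n\to0$. Finally, $\hat\beta_n=b_n$ eventually, and this remains true if $\tilde\beta_n$ is computed from any laws at total variation distance $o(1)$ from $\Pi_n$.
\end{lemma}

\begin{proof}
In case (B), choose $\delta_1\le\delta_0/2$ so that $\pi$ is bounded above and away from zero on $\{\|\beta-\beta_0\|\le2\delta_1\}$. In case (A) this holds already. Let $b_n$ maximize $L_n$ on $D_n(2\delta_1)$, and put $\mathcal B_n(M)=\{\|\beta-b_n\|_{G_n}\le M\}$. By \eqref{eq:curv} and Lemma~\ref{lem:mode}, there is a constant $K_3$ with
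\begin{equation}\label{eq:tight}
\limsup_n\Pi_n(\mathcal B_n(M)^c)\le K_3M^{-4}\qquad\text{for all }M>0.
\end{equation}
So for a large fixed $M$, the set $\mathcal B_n(M)$ eventually meets $D_n(\delta_1)$. Its radius in the norm $|\cdot|_n$ is at most $M\sqrt{\rho_n}\to0$. Hence $\limsup|b_n-\beta_0|_n\le\delta_1$. In case (B) the same argument applies to each $D_n(\delta)$ and gives $|b_n-\beta_0|_n\to0$. For every fixed $M$, the set $\mathcal B_n(M)$ thus eventually lies in the interior of $D_n(2\delta_1)$. In particular $\nabla\log L_n(b_n)=0$, and by \eqref{eq:curv} the point $b_n$ is the unique maximizer on $D_n(\delta_0)$.

Next we claim that $\pm(J_n(\beta)-J_n(b_n))\preceq o(1)G_n$ uniformly on $\mathcal B_n(M)$. This is trivial in the Gaussian case. Otherwise, $x_j^\top\beta$ and $x_j^\top b_n$ lie within $1$ of $\theta_j$ and within $M\sqrt{\rho_n}$ of each other. So the claim follows from \eqref{eq:reg} and $\omega(\delta)\to0$. In both (A) and (B) we also have $\pi(\beta)/\pi(b_n)\to1$ uniformly on $\mathcal B_n(M)$. By Taylor's theorem,
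\[
\frac{\pi(\beta)L_n(\beta)}{\pi(b_n)L_n(b_n)}=(1+o(1))\exp\big(-\tfrac12\|\beta-b_n\|^2_{J_n(b_n)}\big)\qquad\text{uniformly on }\mathcal B_n(M).
\]
Thus the posterior and $\n(b_n,J_n(b_n)^{-1})$, both conditioned on $\mathcal B_n(M)$, merge in total variation. By \eqref{eq:curv}, the normal law also satisfies a bound of the form \eqref{eq:tight}. Letting $M\to\infty$ gives the stated convergence.

Under this normal law, each coordinate of $G_n^{1/2}(\beta-b_n)$ is centered normal with variance at most $4/c$. Its medians under any laws at distance $o(1)$ therefore tend to zero, so $\|\tilde\beta_n-b_n\|_{G_n}\to0$. The ellipsoid that defines $\hat\beta_n$ then eventually contains $b_n$ and lies in $D_n(\delta_0)$. Hence $\hat\beta_n=b_n$.
\end{proof}

\begin{lemma}\label{lem:lev}
On $\Omega_0$, $\rho_n\to0$. If $\|x_j\|^2\le K\lmin(G_j)^{1-\epsilon}$ for all $j$, with $K<\infty$ and $\epsilon\in(0,1]$, then $\sum_ju_j^2\le Kp/\epsilon$.
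\end{lemma}

\begin{proof}
The first claim is trivial in the Gaussian case. Otherwise, on $\Omega_0$ we have $x_j^\top G_n^{-1}x_j\to0$ for each fixed $j$, while $x_j^\top G_n^{-1}x_j\le u_j$ for $n\ge j$ and $u_j\to0$. For the second claim, the Cauchy--Schwarz inequality gives
\[
u_j^2\le\|x_j\|^2\,x_j^\top G_j^{-2}x_j\le K\,x_j^\top G_j^{-1-\epsilon}x_j .
\]
Convexity of $G\mapsto\tr G^{-\epsilon}$ gives $\epsilon\,x_j^\top G_j^{-1-\epsilon}x_j\le\tr G_{j-1}^{-\epsilon}-\tr G_j^{-\epsilon}$. Sum over $j$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:main}(a) with prior $g$. By Step 5 of its proof, the centers computed from $g$ and from $\pi$ eventually coincide. So when $\beta\sim g$, the $g$-posterior probability of the Wald ellipsoid tends to $1-\alpha$ a.s. Its expectation is $\int\mathrm{cov}_n\,g$, and bounded convergence gives the first claim. Suppose $\liminf\mathrm{cov}_n>1-\alpha$ on a set of finite positive measure. Taking $g$ uniform on that set contradicts Fatou's lemma. The same argument applied to $1-\mathrm{cov}_n$ handles the upper limit.
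\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dqm}]
Let $k$ range over $2,4,8,\ldots$, and let $\nu_k$ be the first zero of the sine function above $e^{k/2}k^{-1/8}$. Take the noise density
\[
f(y)\propto\exp\Big(-|y|+\sum_k1_{[k,k+1]}(y)\sin(\nu_k(y-k))\Big).
\]
It is positive and locally Lipschitz, and $\I\lesssim1+\sum_k\nu_k^2e^{-k}\lesssim1+\sum_kk^{-1/4}<\infty$. Its location family is therefore differentiable in quadratic mean.

Let $P_\phi$ be the law $\n(0,\I^{-1})$ reweighted by $e^{\sin(\phi-z)}$, and put $c_1=\inf_{\phi,m}\|P_\phi-\n(m,\I^{-1})\|_\TV$. This distance is continuous, positive, periodic in $\phi$, and tends to one as $|m|\to\infty$, uniformly in $\phi$. So $c_1>0$. Set $c_0=c_1/20$.

The rule works in consecutive blocks indexed by $k$. Block $k$ starts with one step at $x=1$, which ensures $V_n\to\infty$. It continues with $N_k=\lceil k^{1/4}e^k\rceil$ further steps, at which
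\[
x_j=\min\{1,\sqrt{V_{j-1}}/\nu_k\}\ \text{ if }d_{j-1}^*<c_0,\qquad x_j=0\ \text{ otherwise}.
\]
A step with $x_j=0$ changes neither $\Pi_n$ nor $V_n$. So once $d^*\ge c_0$ during these steps, this persists to the end of the block. Block $k$ increases $\log V$ by $O(1+N_k/\nu_k^2)=O(\sqrt k)$, so $\log V_j=O(\sqrt k)$ throughout it. Hence $\sqrt{V_{j-1}}/\nu_k\to0$ uniformly over its last $N_k$ steps.

Each noise variable falls in $[k+\frac13,k+\frac23]$ with probability at least a constant times $e^{-k}$. With probability tending to one, this happens at one of these $N_k$ steps, say step $j$. If $d_{j-1}^*\ge c_0$, the block ends with $d^*\ge c_0$. Otherwise choose $m$ such that $\Pi_{j-1}$ is within $c_0$ of $\n(m,(\I V_{j-1})^{-1})$, and put $z=\sqrt{V_{j-1}}(\beta-m)$. For large $k$, $y_j-x_j\beta\in[k,k+1]$ for all $|\beta|\le1$. So for some $\phi$,
\[
f(y_j-x_j\beta)\propto\exp\big(\sin(\phi-z)+o(1)\big)\qquad\text{uniformly in }|\beta|\le1 .
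\]
Reweighting two laws by a function with values in $[e^{-1},e]$ multiplies their total variation distance by at most $2e^2$. The law of $z$ under $\Pi_j$ is thus within $2e^2c_0+o(1)$ of $P_\phi$. Since $V_j/V_{j-1}\to1$, we get $d_j^*\ge c_1-2e^2c_0-o(1)\ge c_0$ for large $k$. Therefore $d_n^*\ge c_0$ at the deterministic end time of block $k$, with probability tending to one.
\end{proof}

\end{document}
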